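# Self-similar subsolutions and efficient importance sampling for communicating queueing networks

Claude

*Autonomous unpublished manuscript*

### Abstract

Dupuis and Wang showed that subsolutions of an Isaacs equation yield efficient importance sampling schemes. For queueing networks, such subsolutions have been found one family of models at a time. We construct them for every geometrically ergodic random walk in $\mathbb{Z}_+^d$ that has bounded jumps and finitely many modulating phases, is homogeneous on each face, and satisfies a local communication condition.

For a fixed network and each $\varepsilon>0$, we obtain one change of measure that serves all buffer sizes and all target sets. It is stored in a table computed in time polynomial in $1/\varepsilon$. Its unbiased estimator of an overflow probability $p$ never exceeds $K_\varepsilon p^{1-\varepsilon}$, where $K_\varepsilon$ does not depend on the target. The class contains a three-dimensional network for which no classical subsolution certifies any variance reduction.

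The main tool is a way of dilating a lattice subsolution while preserving its boundary layers. Under the same assumptions it gives $\log\pi(x,s)=-V(x)+O(|x|^{1-1/(4d+1)})$ for the stationary distribution. Hence the decay rate $V$ can be approximated in polynomial time, given the constants in the assumptions.

# 1 Introduction

Dupuis and Wang [10] reduced the design of importance sampling schemes to the search for a classical subsolution of an Isaacs equation with a large value at the starting point. They proved this for Markov additive processes, where subsolutions are assembled from affine functions and an eigenfunction takes care of the modulating chain. They proposed the same route for queueing networks [10, Remark 8.1], where the static change of measure of [17] can fail even for two queues in tandem [14].

Subsolutions have since been found for tandem networks [8], Jackson networks [11], a network with server slowdown [7], and a Markov modulated network [18]. For Jackson networks the product form even leads to bounded relative error [1]. All of these constructions use explicit knowledge of the large deviation behavior of the model. For a general network such knowledge is missing. A large deviation principle holds under a communication condition [5], but its rate function is described only implicitly, through infinite-dimensional spectral problems [15]. Without that condition, Gamarnik [13] proved that the decay rate of the stationary distribution cannot be approximated by any algorithm, even when a linear Lyapunov function is supplied.

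This paper constructs subsolutions without knowing anything about the rate function. We consider Markov modulated random walks in an orthant of any fixed dimension, with bounded jumps, finitely many phases, and transition probabilities that depend on the face. We assume local communication and geometric ergodicity (Condition 2.1). There are two main results.

The first is that the subsolution approach is complete for this class, provided subsolutions are allowed to have structure on the scale of the lattice. For each $\varepsilon$ we build one subsolution whose scheme attains the optimal decay rate of the second moment, up to a factor $1-\varepsilon/2$, for every sequence of target sets. It comes from linear systems whose size is polynomial in $1/\varepsilon$ and unrelated to the buffer size. Classical subsolutions do not suffice: we exhibit a network in the class for which all of them are nonpositive at the origin.

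The second is a large deviation estimate for the stationary distribution with a power-saving error term. Existence of the decay rate is to be expected from [5]. The point is the error term, which makes the rate computable and so shows that Gamarnik's obstruction disappears under local communication. We also prove analogous results on a finite time horizon for Lipschitz terminal costs, where no stability is needed.

Both results come from a statement about Lipschitz functions on the orthant (Theorem 6.1). Any such function can be dilated by an arbitrarily large factor in such a way that its increments on each face remain, up to a small error, averages of its original increments on that face. Since the subsolution inequality is convex, the solution of a small problem becomes an approximate subsolution of every larger one.

Several ingredients are known. The link between subsolutions and discrete Lyapunov inequalities is discussed in [2]. Averaging translates of a subsolution is standard for convex equations [16], as is the face-by-face construction of Lyapunov functions [12]. The quasipotential serves as a subsolution in [9], and a scheme that ignores the shape of the target appears in [10, Section 10.7]. Boundary layers are used heuristically in the adaptive method of [3]. Computable certificates for importance sampling were recently obtained in [4] for time averages of reversible diffusions. To our knowledge the dilation theorem is new.

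The model is described in Section 2, and Section 3 explains the limits of classical subsolutions. Section 4 defines lattice subsolutions and their sampling schemes. The main results are stated in Section 5 and the construction is given in Section 6. The longer proofs are placed in two appendices.

**Notation.** We write $|x|\doteq\sum_i|x_i|$, and $\lfloor x\rfloor$ is taken componentwise. Operations are counted in real arithmetic, with exponentials, logarithms and integer parts at unit cost.

# 2 The network model

Let $d\ge1$, let $S$ be a finite set of phases, and put $E\doteq\mathbb{Z}_+^d\times S$. The *face* of $x\in\mathbb{Z}_+^d$ is $I(x)\doteq\{i:x_i>0\}$. We consider a Markov chain $(X_k,Y_k)$ on $E$ whose transition probabilities have the form

$$P\big((x,s),(x+b,s')\big)=P_{I(x)}(s,b,s'),\qquad b\in\{-1,0,1\}^d .$$

Let $p_*$ be the smallest positive transition probability. The distance between $(x,s)$ and $(x',s')$ is $|x-x'|+1_{\{s\ne s'\}}$, and Lipschitz constants refer to this distance.

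Fix $s_0\in S$ and let $o\doteq(0,s_0)$. Let $T_B\ge0$ denote the hitting time of a set or state $B$, and $\tau\geq 1$ the return time to $o$.

**Condition 2.1**

1. *There is an integer $\ell$ such that, whenever $z,z'\in E$ are at distance one, the chain can move from $z$ to $z'$ in at most $\ell$ steps.*
2. *There is $\theta>0$ such that $E_oe^{\theta\tau}\le2$.*

Part 1 is a communication condition of the type used in [5]. Part 2 holds for some $\theta$ as soon as $\tau$ has an exponential moment, which is what we mean by geometric ergodicity. Under Condition 2.1 there is a unique stationary distribution $\pi$.

For a nonempty set $B\subset E\setminus\{o\}$, the quantity to be estimated is the overflow probability

$$p(B)\doteq P_o\{T_B<\tau\}.$$

Suppose that $-\frac1n\log p(B_n)\to\gamma$. The second moment of an unbiased estimator of $p(B_n)$ then decays at rate at most $2\gamma$, and the estimator is *asymptotically optimal* if this rate is attained.

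**Remark 2.1** Continuous time models are included by uniformization. Part 1 holds for open Jackson networks in which every node receives traffic. It continues to hold when the rates, while remaining positive, depend on which queues are empty and on an irreducible finite environment. It also holds for the mixed open/closed network of [10, Section 10.6]. It fails under strict priority between two unbounded queues. Jumps of size at most $M$, and rates that depend on $x_i\wedge M$, are brought into the form above by moving $x_i \bmod M$ into the phase.

# 3 The limits of classical subsolutions

### 3.1 The Isaacs equation on the faces

Let $S$ be a single point and $B_n\doteq\{|x|\ge n\}$. Each face has a log-moment generating function

$$H_I(\alpha)\doteq\log\sum_bP_I(b)e^{\langle\alpha,b\rangle}.$$

The corresponding Isaacs Hamiltonian of [10], evaluated at a gradient $q$, equals $-2H_I(-q/2)$. By a *classical subsolution* we therefore mean a continuously differentiable function $\bar W$ on $\{\xi\in\mathbb{R}_+^d:|\xi|\le1\}$ such that

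$$H_{I(\xi)}\big(-D\bar W(\xi)/2\big)\le0\ \text{ for }0<|\xi|<1,\qquad \bar W(\xi)\le0\ \text{ for }|\xi|=1 .$$

The decay rate certified by $\bar W$ is $\bar W(0)$.

### 3.2 Example: A network with no useful classical subsolution

**Proposition 3.1** *There is a network with $d=3$ and one phase which satisfies Condition 2.1, and for which every classical subsolution has $\bar W(0)\le0$.*

**Proof.** Define the regular step at $x$ by the following table, and let it be zero at the origin.

| State | Regular step |
|---|---|
| $x_1>0,\ x_2>0$ | $(-1,0,1)$ |
| $x_1=0,\ x_2>0$ | $(0,-1,1)$ |
| $x_1>0,\ x_2=0$ | $(1,1,1)$ |
| $x_1=x_2=0,\ x_3>0$ | $(0,0,-1)$ |

With probability $1-\nu$ the chain takes the regular step. Otherwise it picks one of the six steps $\pm e_i$ uniformly, and stays put if that step leaves the orthant. Part 1 of Condition 2.1 holds with $\ell=1$.

Let

$$\Psi(x)\doteq2x_1+2x_2+x_3+6\cdot1_{\{x_1>0,\,x_2=0\}} .$$

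Off the origin a regular step lowers $\Psi$ by exactly one, and a unit step raises it by at most 8. Thus $Pe^\Psi\le(e^{-1}+\nu e^8)e^\Psi$ off the origin, which gives part 2 for small $\nu$.

Let $\beta_I$ be the mean step on face $I$. By Jensen's inequality, a classical subsolution satisfies $\langle D\bar W,\beta_I\rangle\ge0$ on that face. By continuity, the inequalities for $I=\{1,2,3\}$, $\{2,3\}$ and $\{1,3\}$ all hold on the third axis. The first three regular steps are linearly independent and add up to $3e_3$. Hence, for small $\nu$, $e_3$ is a positive combination of these three vectors $\beta_I$. So $\bar W$ is nondecreasing along the third axis, and $\bar W(0)\le\bar W(e_3)\le0$. ■

In this example $p(B_n)$ does decay exponentially. The difficulty is that a continuous gradient has to guard against every mixture of the neighboring faces, as in the upper bound of [6], including mixtures that the chain can sustain only at exponential cost. The indicator in $\Psi$ excludes these mixtures, but it vanishes under fluid scaling.

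# 4 Importance sampling based on lattice subsolutions

A *move* at $x$ is a triple $(s,b,s')$ with $s,s'\in S$, $b\in\{-1,0,1\}^d$ and $x+b\in\mathbb{Z}_+^d$. The set of moves depends only on $I(x)$. For $U:E\to\mathbb{R}$, let $\nabla U(x)$ be the array of increments

$$\nabla U(x)(s,b,s')\doteq U(x+b,s')-U(x,s),$$

indexed by the moves and measured in the supremum norm. Define

$$\mathcal{H}U(x,s)\doteq\log\sum_{b,s'}P_{I(x)}(s,b,s')\,e^{-\nabla U(x)(s,b,s')}.\tag{4.1}$$

For a fixed face and phase, (4.1) is a convex and 1-Lipschitz function of the array $\nabla U(x)$.

**Definition 4.1** *A function $U:E\to\mathbb{R}$ is a* lattice subsolution *if $\mathcal{H}U(z)\le0$ for all $z\ne o$.*

In the setting of [10], the role of $U$ is played by $\frac n2\bar W(x/n)$ minus the logarithm of an eigenfunction.

Given a lattice subsolution $U$, let $c_U\doteq\sum_{z'}P(o,z')e^{-U(z')}$. One run of the associated scheme is as follows.

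1. Move from $o$ to $z'$ with probability $P(o,z')e^{-U(z')}/c_U$.
2. From a state $z\notin B\cup\{o\}$, move to $z'$ with probability $P(z,z')e^{U(z)-U(z')}$. With the remaining probability $1-e^{\mathcal{H}U(z)}$, abort the run.
3. Stop on reaching $B\cup\{o\}$. If the run stops at $z\in B$, set $Z_B\doteq c_Ue^{U(z)}$. In all other cases set $Z_B\doteq0$.

The target enters only through the stopping rule.

**Lemma 4.2** *We have $EZ_B=p(B)$. In particular, $p(\{z\})\le c_Ue^{U(z)}$ for every $z\neq o$.*

**Proof.** Consider a path from $o$ that ends at its first visit to $B$, say at $z$, and does not return to $o$. The transition factors telescope, so the scheme produces this path with its original probability divided by $c_Ue^{U(z)}$. Sum over all such paths. ■

# 5 Statement of the main results

In Theorems 5.1 and 5.2, $C$ denotes a constant that can be computed from $d$, $|S|$, $\ell$, $p_*$ and $\theta$.

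**Theorem 5.1** *Assume Condition 2.1. For every $\varepsilon\in(0,1)$ there are an integer $N\le C\varepsilon^{-(5d+4)}$ and a lattice subsolution $U$ with the following properties.*

1. *For every nonempty $B\subset E\setminus\{o\}$,*
$$Z_B\le CN^d\,p(B)^{1-\varepsilon},\qquad\text{and hence}\qquad E\big[Z_B^2\big]\le CN^d\,p(B)^{2-\varepsilon}.$$
2. *$U$ is determined by a table of at most $|S|N^d$ numbers. The table is obtained from at most $|S|N^d$ linear systems, each with at most $|S|N^d$ unknowns. Given the table, $U(z)$ can be evaluated at any $z$ in a number of operations that depends only on $d$.*
3. *The mean number of transitions in a run is at most $C\varepsilon^{-5/4}$.*

Thus, whenever $-\frac1n\log p(B_n)\to\gamma$,

$$\liminf_{n\to\infty}-\frac1n\log E\big[Z_{B_n}^2\big]\ge(2-\varepsilon)\gamma ,$$

with a sampling distribution that depends neither on $n$ nor on the sets. The choice $\varepsilon=1/\log n$ gives asymptotic optimality, with preprocessing polynomial in $\log n$. Part 3 is possible because many runs are aborted. By part 1, a fraction at least $p(B)^\varepsilon/(CN^d)$ of them reach $B$.

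**Theorem 5.2** *Assume Condition 2.1, and let $\kappa\doteq1/(4d+1)$. There is a Lipschitz function $V$ on $\mathbb{R}_+^d$, positively homogeneous of degree one, such that*

$$|\log\pi(x,s)+V(x)|\le C(1+|x|)^{1-\kappa}\qquad\text{for all }(x,s)\in E .$$

*For $|\xi|\le1$ and $\varepsilon\in(0,1)$, the value $V(\xi)$ can be found to within $\varepsilon$ by solving one linear system with at most $C\varepsilon^{-d(4d+1)}$ unknowns.*

The last result treats, for networks, the type of functional considered in [10, Theorem 8.1].

**Theorem 5.3** *Assume part 1 of Condition 2.1, and let $F:\mathbb{R}_+^d\to\mathbb{R}$ be Lipschitz. Put $\kappa'\doteq1/(4d+5)$ and*

$$\gamma_n\doteq-\frac1n\log E_o\exp\{-nF(X_n/n)\}.$$

*Then $\gamma\doteq\lim_n\gamma_n$ exists and $|\gamma_n-\gamma|\le Cn^{-\kappa'}$. For every $N$ there is a table, computable with a number of operations and evaluations of $F$ polynomial in $N$, which yields for all $n\ge N$ an unbiased estimator $Z^n$ of $e^{-n\gamma_n}$ satisfying*

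$$0\le Z^n\le\exp\{-n(\gamma-CN^{-\kappa'})\}.$$

*Each run takes at most $Cn$ operations and one evaluation of $F$. Here $C$ depends only on $d$, $|S|$, $\ell$, $p_*$ and the Lipschitz constant of $F$.*

These theorems are proved in Appendix B.

# 6 Construction of the subsolution

Given a subsolution $u$ for a small problem, the obvious candidate for a problem $\lambda$ times larger is

$$w^\lambda(x)\doteq\lambda\,u(\lfloor x/\lambda\rfloor,s_0).$$

This function has the right values but the wrong increments. Smoothing does not repair it, because the dependence of $u$ on the phase and on the first few sites next to each face must be kept at its original scale.

## 6.1 The dilation operator

Fix a small $\delta$ with $1/\delta\in\mathbb{N}$, and set

$$\rho\doteq\delta^{-4d},\qquad m\doteq\delta\rho,\qquad r\doteq\delta^2\rho .$$

For $\lambda\ge1/2$ we define a function $u^\lambda$ on $E$ by recursion on $d$. It suffices to treat 1-Lipschitz functions with $u(o)=0$. For a general $u$ with a given Lipschitz bound $L$ we then put

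$$u^\lambda\doteq\lambda u(o)+L\big[(u-u(o))/L\big]^\lambda .$$

When $d=0$, let $u^\lambda\doteq u$. When $d\ge1$ there are three steps.

**1. Dilation where one coordinate is positive.** Fix $i$ and write $x=(\hat x,t)$ with $t=x_i$. Average $u$ in this direction and take slices:

$$\bar u(\hat x,t,s)\doteq\frac1m\sum_{j=1}^mu(\hat x,t+j,s),\qquad u_k(\hat x,s)\doteq\bar u(\hat x,kr,s),\quad k\ge0 .$$

Each $u_k$ is 1-Lipschitz in dimension $d-1$, so $u_k^\lambda$ is already defined. For real $t\geq 0$, write $t/(\lambda r)=k+\omega$ with $k$ an integer and $\omega\in[0,1)$, and set

$$v_i^\lambda(\hat x,t,s)\doteq(1-\omega)u_k^\lambda(\hat x,s)+\omega u_{k+1}^\lambda(\hat x,s).\tag{6.1}$$

**2. Dilation away from the origin.** For $x\ne0$ let

$$v^\lambda(x,s)\doteq\sum_{i=1}^d\frac{x_i}{|x|}\,v_i^\lambda(x,s).\tag{6.2}$$

**3. Filling in the origin with a smaller copy.** Let $g\doteq u^{\delta\lambda}$ if $\delta\lambda\ge1$, and $g\doteq u$ otherwise. This recursion in $\lambda$ is finite. Let $\sigma$ be the odd function with $\sigma'(t)=1\wedge(2-|t|)^+$. Let $\chi$ equal 1 on $[0,1]$, vanish on $[1/(4\delta),\infty)$, and be affine in between. With $a\doteq5\lambda\rho$, define

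$$u^\lambda\doteq\begin{cases}g,&|x|\le\lambda\rho,\\[1mm] v^\lambda+a\,\chi\Big(\dfrac{|x|}{\lambda\rho}\Big)\,\sigma\Big(\dfrac{g-v^\lambda}{a}\Big),&|x|>\lambda\rho .\end{cases}\tag{6.3}$$

**Remark 6.1** The truncation $\sigma$ is essential. The functions $g$ and $v^\lambda$ can differ by a multiple of $|x|$, so the cutoff $\chi$ alone would disturb the increments by an amount of order one. The truncated difference is bounded, and the increments of $v^\lambda+a\sigma((g-v^\lambda)/a)$ are still approximately averages of those of $g$ and $v^\lambda$.

## 6.2 Properties of the dilation

The next two statements make no reference to the Markov chain. They are proved in Appendix A.

**Theorem 6.1** *For each $d\geq 0$ there are computable constants $c_d<\infty$ and $\delta_d>0$ such that the following hold whenever $\delta\le\delta_d$, $u$ is $L$-Lipschitz, $\lambda\ge1/2$ and $(x,s)\in E$.*

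1. *$u^\lambda(o)=\lambda u(o)$ and $|u^\lambda(x,s)-w^\lambda(x)|\le c_dL\lambda\rho$.*
2. *$\nabla u^\lambda(x)$ is within $c_dL\delta$ of a convex combination of arrays $\nabla u(y)$ with $I(y)=I(x)$ and $|y-x/\lambda|\le2\rho/\delta^2$.*
3. *$u^\lambda(x,s)$ can be computed in at most $c_d$ operations from at most $c_d$ averages of the functions $u(\cdot,s')$ over rectangles contained in $\{|y|\le|x|/\lambda+2\rho/\delta^2\}$.*

The error in part 2 does not grow with $\lambda$. We may therefore let $\lambda\to\infty$ and obtain one function that repeats $u$ on all scales.

**Corollary 6.2** *Suppose in addition that $d\geq 1$ and $u(o)=0$. As $\lambda\to\infty$ along the powers of $1/\delta$, $u^\lambda$ converges pointwise to a function $u^\infty$. After enlarging $c_d$, the following hold.*

1. *$u^\infty=u$ on $\{|x|\le\rho\}$. If $|x|>\rho$, there is $\mu\ge1$ with $\rho\le|x|/\mu\le\rho/\delta^2$ such that $u^\infty(x,s)\le w^\mu(x)+c_dL\delta|x|$.*
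2. *Parts 2 and 3 of Theorem 6.1 hold for $u^\infty$, with all points $y$ and all rectangles lying in $\{|y|\le3\rho/\delta^2\}$.*

By the convexity and Lipschitz property of (4.1), for $\lambda\in[1/2,\infty]$ we have

$$\mathcal{H}u^\lambda(x,s)\le\max_y\mathcal{H}u(y,s)+c_dL\delta,\tag{6.4}$$

where $y$ ranges over the points in part 2. Since $I(y)=I(x)$, we have $(y,s)\ne o$ whenever $(x,s)\ne o$.

## 6.3 The table

For nonempty $B\subset E\setminus\{o\}$ let

$$f_B(z)\doteq1+\frac{P_z\{T_B<T_o\}}{p(B)} .$$

Set $N\doteq\rho/\delta^3$ and $\partial\doteq\{(x,s):|x|\ge N\}$. Let $\bar f$ be the average of the functions $f_{\{z\}\cup\partial}$ over $z\notin\partial\cup\{o\}$, and let

$$\Lambda_N(z)\doteq\log E_z\exp\{\theta(T_o\wedge T_\partial)\}.$$

Each $f_{\{z\}\cup\partial}$, and also $e^{\Lambda_N}$, is obtained from a nonsingular linear system on $\{|x|<N\}$. With

$$L\doteq\ell\log(2/p_*),\qquad\eta\doteq(c_dL+1)\delta/\theta,\tag{6.5}$$

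define

$$u\doteq-(1-\eta)\log\bar f-\eta\Lambda_N\quad\text{on }\{|x|\le N/2\}.\tag{6.6}$$

Appendix B shows that $u$ is $L$-Lipschitz for small $\delta$. Extend it to an $L$-Lipschitz function on $E$. The subsolution of Theorem 5.1 is

$$U\doteq u^\infty,$$

with $\delta$ a small multiple of $\varepsilon^{5/4}$. By Corollary 6.2, $U$ does not depend on the extension. The table holds the cumulative sums $\sum_{y'\le y}u(y',s)$, so an average over a rectangle costs at most $2^d$ look-ups.

# 7 Summary

For networks satisfying Condition 2.1, a nearly optimal subsolution always exists and can be computed from a problem of bounded size. It serves every target set. It keeps structure on the lattice scale near the faces, much as the schemes of [10] keep an eigenfunction for the modulating chain, and Proposition 3.1 shows that classical subsolutions cannot replace it.

The results have limits. The degree of the polynomial bounds grows with $d$, the constants are large, and we have not tested the construction numerically. For fixed $\varepsilon$ the bound on the number of runs grows like $p(B)^{-\varepsilon}$, the same kind of loss as for a fixed mollification parameter in [10]. A single overflow probability at level $n$ can of course be computed by linear algebra in time polynomial in $n$. What is shown here is that one finite computation controls all levels.

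Networks with strict priorities, or with discontinuities away from the coordinate hyperplanes, are not covered. We do not know the best exponent in Theorem 5.2.

# A Appendix. Proof of the dilation theorem

**Outline.** We use induction on $d$. The case $d=0$ is immediate, since the increments are unchanged and $|u(s)-u(s_0)|\le L\le2L\lambda$. For $d\ge1$ we follow the three steps of the construction, then count operations, and finally pass to the limit.

We may assume $L=1$ and $u(o)=0$. In this appendix $C$ and the constants in $O(\cdot)$ depend only on $d$, and $\delta$ is small in terms of $d$. In particular $\delta\le1/8$, $\lambda r\ge1$ and $\lambda\rho\ge8d$.

Say that an array indexed by the moves at $x$ is *drawn from* a set $G$ if it is within $O(\delta)$ of a convex combination of arrays $\nabla u(y)$ with $y\in G$ and $I(y)=I(x)$. Such an array has norm $O(1)$.

## A.1 One positive coordinate

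We claim that

$$|v_i^\lambda(x,s)-w^\lambda(x)|\le C\lambda m\quad\text{for all }(x,s),\tag{A.1}$$

$$\nabla v_i^\lambda(x)\text{ is drawn from }\{|y-x/\lambda|\le Cm\}\quad\text{if }x_i\ge1 .\tag{A.2}$$

In dimension $d-1$ the parameter $\rho$ takes the value $\delta^4\rho=\delta^2r$. Part 1 of the induction hypothesis therefore gives

$$u_k^\lambda(\hat x,s)=\lambda\bar u(\lfloor\hat x/\lambda\rfloor,kr,s_0)+O(\lambda\delta^2r).\tag{A.3}$$

The two slices in (6.1) lie within $r$ of $t/\lambda$, and $|\bar u-u|\le m$. This proves (A.1).

For (A.2), note that $\bar u$ is defined for all integers $t\ge-1$. Its forward difference is

$$\alpha(\hat x,t,s)\doteq\bar u(\hat x,t+1,s)-\bar u(\hat x,t,s)=\frac{u(\hat x,t+m+1,s)-u(\hat x,t+1,s)}m ,$$

which is $(2/m)$-Lipschitz in all of its arguments, including the phase. Fix $x=(\hat x,t)$ with $t\ge1$, and put $\alpha_0\doteq\alpha(\lfloor x/\lambda\rfloor,s_0)$. Since $r/m=\delta$,

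$$\alpha(y,s)=\alpha_0+O(\delta)\quad\text{for all }s\text{ whenever }|y-x/\lambda|=O(r).\tag{A.4}$$

Let $k$ and $\omega$ be as in (6.1), and let $(s,b,s')$ be a move with $b=(\hat b,b_i)$. The function $t'\mapsto v_i^\lambda(\hat x+\hat b,t',s')$ is continuous and piecewise affine. On $[t-1,t+1]$ its slopes have the form

$$\frac{(u_{k'+1}^\lambda-u_{k'}^\lambda)(\hat x+\hat b,s')}{\lambda r},\qquad|k'-k|\le1 .$$

By (A.3), each slope is within $O(\delta^2)$ of an average of $r$ values of $\alpha$, taken at points within $O(r)$ of $x/\lambda$. By (A.4) it equals $\alpha_0+O(\delta)$. Hence

$$\nabla v_i^\lambda(x)(s,b,s')=\big[(1-\omega)\nabla u_k^\lambda(\hat x)+\omega\nabla u_{k+1}^\lambda(\hat x)\big](s,\hat b,s')+b_i\alpha_0+O(\delta).\tag{A.5}$$

By part 2 of the induction hypothesis, the array in brackets is within $O(\delta)$ of a convex combination of arrays $\nabla u_{k'}(\hat y)$, where $k'\in\{k,k+1\}$, $I(\hat y)=I(\hat x)$ and $|\hat y-\hat x/\lambda|\le2r$. The weights do not depend on the move. For each such $k'$ and $\hat y$, (A.4) gives

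$$\begin{aligned}\nabla u_{k'}(\hat y)(s,\hat b,s')+b_i\alpha_0&=\bar u(\hat y+\hat b,k'r+b_i,s')-\bar u(\hat y,k'r,s)+O(\delta)\\&=\frac1m\sum_{j=1}^m\nabla u(\hat y,k'r+j)(s,b,s')+O(\delta).\end{aligned}$$

The points $(\hat y,k'r+j)$ have positive $i$th coordinate, so they lie on the face of $x$. They are also within $O(m)$ of $x/\lambda$. Substitution in (A.5) proves (A.2).

## A.2 Away from the origin

By (6.2) and (A.1),

$$|v^\lambda(x,s)-w^\lambda(x)|\le C\lambda\delta\rho\qquad\text{for }x\ne0 .\tag{A.6}$$

Let $|x|\ge\lambda\rho/4$, and consider a move $(s,b,s')$ with $x'\doteq x+b$. The weights in (6.2) add up to one at both points, so

$$\nabla v^\lambda(x)(s,b,s')=\sum_i\frac{x_i}{|x|}\nabla v_i^\lambda(x)(s,b,s')+\sum_i\Big(\frac{x_i'}{|x'|}-\frac{x_i}{|x|}\Big)\big(v_i^\lambda(x',s')-w^\lambda(x')\big).$$

The second sum is $O(\lambda m/|x|)=O(\delta)$. In the first sum only indices with $x_i\ge1$ contribute. Therefore, by (A.2),

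$$\nabla v^\lambda(x)\text{ is drawn from }\{|y-x/\lambda|\le Cm\}\quad\text{if }|x|\ge\lambda\rho/4 .\tag{A.7}$$

Since $|w^\lambda(x)|\le|x|$ and $\delta$ is small, (A.6) also gives

$$|v^\lambda(x,s)|\le2|x|\quad\text{if }|x|\ge\lambda\rho/4 .\tag{A.8}$$

## A.3 Gluing the scales

The function $\sigma$ is the identity on $[-1,1]$. It satisfies $|\sigma|\le3/2$ and $0\le\sigma'\le1$, and $\sigma'$ is 1-Lipschitz. We record three consequences of (6.3).

(a) For $|x|>\lambda\rho$, the value of $u^\lambda$ lies between those of $g$ and $v^\lambda$. By (A.8) and induction along the recursion in $\lambda$, both $|g|$ and $|u^\lambda|$ are at most $2|x|+1$ everywhere.

(b) If $\lambda\rho/4\le|x|\le\lambda\rho$, then $|g-v^\lambda|\le4\lambda\rho+1\le a$ and the cutoff equals one. Thus the second formula in (6.3) is valid on all of $\{|x|\ge\lambda\rho/4\}$.

(c) We have $u^\lambda=v^\lambda$ on $\{|x|\ge\lambda\rho/(4\delta)\}$. If $\delta\lambda\ge1$, the same fact at scale $\delta\lambda$ shows that $g=v^{\delta\lambda}$ on $\{|x|\ge\lambda\rho/4\}$.

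*Proof of part 1.* The recursion gives $u^\lambda(o)=u(o)=0$. For $|x|\le\lambda\rho$, (a) gives $|u^\lambda-w^\lambda|\le3\lambda\rho+1$. For $|x|>\lambda\rho$, use (A.6) and $|u^\lambda-v^\lambda|\le3a/2$.

*Proof of part 2.* Suppose first that $|x|\ge\lambda\rho/2$. Then $x$ and its neighbors lie in $\{|x'|\ge\lambda\rho/4\}$. By (c), $\nabla g(x)$ equals either $\nabla v^{\delta\lambda}(x)$ or $\nabla u(x)$. In view of (A.7), the function $D\doteq g-v^\lambda$ has $\|\nabla D(x)\|=O(1)$.

Apply the formula from (b) to a move. The cutoff changes by at most $8d\delta/(\lambda\rho)$, and its coefficient is at most $3a/2$, so this change contributes $O(\delta)$. The values of $D$ before and after the move are within $O(1)$ of $D(x,s_0)$. The mean value theorem and $1/a\le\delta$ now give

$$\nabla u^\lambda(x)=(1-\psi)\nabla v^\lambda(x)+\psi\,\nabla g(x)+O(\delta),\qquad\psi\doteq\chi\Big(\frac{|x|}{\lambda\rho}\Big)\,\sigma'\Big(\frac{D(x,s_0)}a\Big).$$

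The weight $\psi$ lies in $[0,1]$ and is the same for all moves.

If $\psi>0$, then $|x|\le\lambda\rho/(4\delta)$, and $\nabla g(x)$ is drawn from $\{|y|\le\rho/\delta^2\}$. When $\delta\lambda\ge1$ this follows from (A.7) at scale $\delta\lambda$. When $\delta\lambda<1$ it holds with $y=x$. Combining this with (A.7) at scale $\lambda$, we find that $\nabla u^\lambda(x)$ is drawn from

$$\begin{cases}\{|y|\le\rho/\delta^2\},&\text{if }\lambda\rho/2\le|x|\le\lambda\rho/\delta,\\ \{|y-x/\lambda|\le Cm\},&\text{if }|x|>\lambda\rho/\delta .\end{cases}\tag{A.9}$$

The derivation used only (A.7) at two scales, so the error constant does not depend on $\lambda$.

Now let $|x|<\lambda\rho/2$. Then $\nabla u^\lambda(x)=\nabla g(x)$ exactly. Follow the recursion downward. Either we arrive at $u$ itself with $|x|\le\rho/\delta$, or we reach a first scale $\lambda'=\delta^j\lambda$ with $|x|\ge\lambda'\rho/2$. In the latter case $|x|<\lambda'\rho/(2\delta)$, and the first line of (A.9) applies at scale $\lambda'$. In both cases $\nabla u^\lambda(x)$ is drawn from $\{|y|\le\rho/\delta^2\}$, and the error $O(\delta)$ has been incurred at most once.

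Finally, if $|x|\le\lambda\rho/\delta$ and $|y|\le\rho/\delta^2$, then $|y-x/\lambda|\le2\rho/\delta^2$. This proves part 2.

## A.4 Counting operations

One logarithm identifies the scale at which the recursion (6.3) stops descending. By (c), $u^\lambda(x,s)$ is then an explicit function of at most two numbers. Each is either $u(x,s)$ with $|x|\le\rho/\delta^2$, or $v^\mu(x,s)$ with $\mu=\lambda$ or $|x|/\mu\le\rho/\delta^2$.

A value of $v^\mu$ requires $2d$ evaluations in dimension $d-1$. An average of a slice $u_k$ over a rectangle is an average of $u$ over a rectangle. By the induction hypothesis, these rectangles lie in $\{|y|\le|x|/\mu+4m\}$. Part 3 follows, which completes the proof of Theorem 6.1. ■

## A.5 Proof of Corollary 6.2

Let $\lambda_j\doteq\delta^{-j}$ for $j\geq 0$. By (6.3), $u^{\lambda_{j+1}}=u^{\lambda_j}$ on $\{|x|\le\lambda_{j+1}\rho\}$, and $u^{\lambda_0}=u$ on $\{|x|\le\rho\}$. So the limit exists and equals $u^{\lambda_j}$ on $\{|x|\le\lambda_{j+1}\rho\}$. Part 2 follows from Theorem 6.1 with $j$ large.

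If $\lambda_j\rho<|x|\le\lambda_{j+1}\rho$, then (a) and (c) place $u^\infty(x,s)$ between $v^{\lambda_j}(x,s)$ and $v^{\lambda_{j-1}}(x,s)$. For $j=0$ the second value is replaced by $u(x,s)$, which is within 1 of $w^1(x)$. Part 1 now follows from (A.6). ■

# B Appendix. Proofs of the main results

## B.1 Superharmonic functions

**Lemma B.1** *Assume part 1 of Condition 2.1. Let $f>0$ satisfy $Pf\le Af$ for some $A\ge1$. Then $\log f$ is Lipschitz with constant $\ell\log(A/p_*)$. If the inequality holds only on $\{|x|\le R+d\ell\}$, the conclusion holds on $\{|x|\le R\}$.*

**Proof.** If $P(z,z')>0$, then $p_*f(z')\le Af(z)$. Apply this along a path of length at most $\ell$ between two states at distance one. Any two states of $\{|x|\le R\}$ are joined by a geodesic inside that set. ■

Assume Condition 2.1, and let $L$ be as in (6.5). We have $f_B(o)=1$, $Pf_B(o)=2$, and $Pf_B\le f_B$ off $o$. The function

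$$\Lambda(z)\doteq\log E_ze^{\theta T_o}$$

is finite by irreducibility and is nonnegative. It satisfies $\Lambda(o)=0$, $Pe^\Lambda(o)\le2$, and $Pe^\Lambda=e^{-\theta}e^\Lambda$ off $o$. Hence $\log f_B$ and $\Lambda$ are $L$-Lipschitz, and

$$\mathcal{H}(-\log f_B)\le0,\qquad\mathcal{H}(-\Lambda)=-\theta\qquad\text{off }o .\tag{B.1}$$

Put $\Phi(z)\doteq-\log p(\{z\})$ for $z\neq o$, and $\Phi(o)\doteq0$. For $z\neq o$ we have $\Phi(z)\le\log f_{\{z\}}(z)$. Lemma 4.2, applied to $-\log f_{\{z\}}$, gives $\Phi(z')\ge\log f_{\{z\}}(z')-\log2$. Consequently

$$|\Phi(z)-\Phi(z')|\le L\,\mathrm{dist}(z,z')+\log2,\qquad 0\le\Phi(x,s)\le L(|x|+1).\tag{B.2}$$

Reaching $\{|x|\ge R\}$ takes at least $R/d$ steps, so Markov's inequality gives, for $R>0$,

$$p(\{|x|\ge R\})\le2e^{-\theta R/d},\qquad\text{and hence}\qquad|x|\le C(1+\Phi(x,s)).\tag{B.3}$$

## B.2 Proof of Theorem 5.2

For $\xi\in\mathbb{R}_+^d$ write $\Phi(\xi)\doteq\Phi(\lfloor\xi\rfloor,s_0)$. Let $\delta\le\delta_d$ be small enough that $\eta\le1$ in (6.5). We claim that

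$$\Phi(\lambda\xi)\ge\lambda\Phi(\xi)-C\lambda(\delta|\xi|+\rho)\qquad\text{for all }\lambda\ge1/2 .\tag{B.4}$$

If $\lfloor\xi\rfloor=0$ or $\lfloor\lambda\xi\rfloor=0$, then $|\xi|\le2d$ and the claim follows from (B.2). Otherwise let $z\doteq(\lfloor\xi\rfloor,s_0)$ and

$$u\doteq-(1-\eta)\log f_{\{z\}}-\eta\Lambda .$$

This function is $L$-Lipschitz, with $u(o)=0$ and $u(z)\le-(1-\eta)\Phi(\xi)$. By (B.1) and convexity, $\mathcal{H}u\le-\eta\theta$ off $o$. By (6.4), $u^\lambda$ is a lattice subsolution. It vanishes at $o$ and has bounded increments, so $c_{u^\lambda}\le C$. Lemma 4.2 and part 1 of Theorem 6.1 give

$$\Phi(\lambda\xi)\ge-u^\lambda(\lfloor\lambda\xi\rfloor,s_0)-C\ge-\lambda u(z)-C\lambda\rho\ge\lambda(1-\eta)\Phi(\xi)-C\lambda\rho .$$

Together with (B.2), this proves (B.4).

Let $|\xi|\ge1$, and take $1/\delta$ to be the larger of $\lceil|\xi|^\kappa\rceil$ and a suitable fixed integer. Then $\delta|\xi|+\rho\le C|\xi|^{1-\kappa}$. For $\lambda\in[1,2]$, apply (B.4) in this way to the pairs $(\lambda,\xi)$ and $(1/\lambda,\lambda\xi)$. This gives

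$$\big|\lambda^{-1}\Phi(\lambda\xi)-\Phi(\xi)\big|\le C|\xi|^{1-\kappa}.\tag{B.5}$$

Any $\lambda\ge1$ is a power of two times a factor in $[1,2]$. Applying (B.5) at the points $2^j\xi$ and summing the errors $C2^{-j\kappa}|\xi|^{1-\kappa}$ extends it to all $\lambda\ge1$, with a larger $C$.

Replacing $\xi$ by $t\xi$ in (B.5) shows that $\Phi(t\xi)/t$ is Cauchy as $t\to\infty$. Its limit $V(\xi)$ is positively homogeneous, and it is $L$-Lipschitz by (B.2). Letting $\lambda\to\infty$ in (B.5) and using (B.2), we obtain

$$|\Phi(\lfloor\xi\rfloor,s)-V(\xi)|\le C(1+|\xi|)^{1-\kappa}\qquad\text{for all }\xi\text{ and }s.\tag{B.6}$$

For $z=(x,s)\ne o$, the cycle formula reads $\pi(z)=\pi(o)\,p(\{z\})\,G(z)$, where $G(z)$ is the mean number of visits to $z$ before $T_o$, starting from $z$. Jensen's inequality gives

$$1\le G(z)\le E_zT_o\le\Lambda(z)/\theta\le C(1+|x|),\qquad\pi(o)=1/E_o\tau\ge\theta/\log2 .$$

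The estimate for $\pi$ now follows from (B.6).

Finally let $|\xi|\le1$ and $z\doteq(\lfloor n\xi\rfloor,s_0)$. If $z=o$, then $0\le V(\xi)\le C/n$. Otherwise (B.2) and (B.3) provide a constant $M$ such that

$$p(\{z\})\le p\big(\{z\}\cup\{|x|\ge Mn\}\big)\le2p(\{z\}).$$

The middle term comes from a linear system with at most $Cn^d$ unknowns. By (B.6), its logarithm divided by $-n$ is within $Cn^{-\kappa}$ of $V(\xi)$. Take $n$ to be a sufficiently large multiple of $\varepsilon^{-(4d+1)}$. ■

## B.3 Proof of Theorem 5.1

Let $u$ and $U$ be as in Section 6.3, with $\delta$ small in terms of $d$, $|S|$, $\ell$, $p_*$ and $\theta$.

*The subsolution property.* The average $\bar f$ satisfies $\bar f(o)=1$, $P\bar f(o)=2$, and $P\bar f\le\bar f$ off $o$. Also $0\le\Lambda_N\le\Lambda$, and $Pe^{\Lambda_N}=e^{-\theta}e^{\Lambda_N}$ off $\partial\cup\{o\}$. By Lemma B.1, $u$ is $L$-Lipschitz on $\{|x|\le N/2\}$, and $u(o)=0$.

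Convexity gives $\mathcal{H}u\le-\eta\theta$ at every state other than $o$ with $|x|\le3\rho/\delta^2=3\delta N$. By (6.4) and (6.5),

$$\mathcal{H}U\le-\delta\quad\text{off }o .\tag{B.7}$$

As before, $c_U\le C$.

*Values in the table.* Let $z=(x,s)\ne o$ with $|x|\le\rho/\delta^2=\delta N$. By (B.2) and (B.3), $p(\partial)\le p(\{z\})$. Therefore $p(\{z\}\cup\partial)\le2p(\{z\})$, and

$$\bar f(z)\ge\frac1{2|S|N^d\,p(\{z\})} .$$

Inserting this in (6.6) and using (B.2), we get

$$u(z)\le-\Phi(z)+C\delta|x|+\log(CN^d).\tag{B.8}$$

*Values on all scales.* For $|x|\le\rho$ we have $U=u$. For $|x|>\rho$, take $\mu$ from Corollary 6.2 and put $\xi\doteq x/\mu$, so that $\rho\le|\xi|\le\rho/\delta^2$. We have

$$|\xi|^{-\kappa}\le\delta^{4d/(4d+1)}\le\delta^{4/5},\qquad\log(CN^d)\le C\delta|\xi| .$$

Thus (B.8) and (B.6) give $u(\lfloor\xi\rfloor,s_0)\le-V(\xi)+C\delta^{4/5}|\xi|$. Multiply by $\mu$, use the homogeneity of $V$, and apply (B.6) once more, now at $x$. The result is

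$$U(x,s)\le-V(x)+C\delta^{4/5}|x|\le-\Phi(x,s)+C\delta^{4/5}|x| .$$

In both cases, (B.3) yields a constant $C_1$ such that

$$U(z)\le-(1-C_1\delta^{4/5})\Phi(z)+\log(CN^d)\qquad\text{for all }z\ne o .\tag{B.9}$$

*Conclusion.* Choose the largest admissible $\delta$ with $C_1\delta^{4/5}\le\varepsilon$. Then $1/\delta\le C\varepsilon^{-5/4}$ and

$$N=\delta^{-(4d+3)}\le C\varepsilon^{-(5d+4)} .$$

If a run stops at $z\in B$, then $p(\{z\})\le p(B)$, and (B.9) gives

$$Z_B=c_Ue^{U(z)}\le CN^d\,p(B)^{1-\varepsilon}.$$

Since $EZ_B=p(B)$, part 1 follows. Part 2 follows from Section 6.3 and Corollary 6.2. By (B.7), each transition after the first is aborted with probability at least $1-e^{-\delta}\ge\delta/2$, which gives part 3. ■

## B.4 Proof of Theorem 5.3

We treat the remaining time $k$ as an additional coordinate. Let

$$f_0(x,s)\doteq e^{-NF(x/N)},\qquad f_k\doteq P^kf_0,\qquad u(z,k)\doteq-\log f_k(z).$$

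Since $F$ is Lipschitz, $A^{-1}f_0\le Pf_0\le Af_0$ for some $A\geq 2$ independent of $N$. Applying $P^k$ gives $A^{-1}f_k\le f_{k+1}=Pf_k\le Af_k$. By this and Lemma B.1, $u$ is Lipschitz on $\mathbb{Z}_+^{d+1}\times S$, uniformly in $N$.

Apply Theorem 6.1 in dimension $d+1$, with $\lambda\doteq n/N\ge1/2$. Take $1/\delta$ to be the larger of $\lceil N^{\kappa'}\rceil$ and $\lceil1/\delta_{d+1}\rceil$, so that $\delta+\rho/N\le CN^{-\kappa'}$. Put $U\doteq u^\lambda$. For $k\ge1$ we have

$$\log\sum_{z'}P(z,z')e^{u(z,k)-u(z',k-1)}=0 .$$

The left side is a convex, 1-Lipschitz function of the increments, determined by the face and the phase. By part 2 of Theorem 6.1, the same expression for $U$ is at most $C\delta$. Part 1 gives

$$U((x,s),0)\le nF(x/n)+C\lambda\rho,\qquad U(o,n)\ge n\gamma_N-C\lambda\rho .$$

Simulate $n$ steps from $o$. When $k$ steps remain, move from $z$ to $z'$ with probability proportional to $P(z,z')e^{-U(z',k-1)}$. Let $Z^n$ be $e^{-nF(X_n/n)}$ times the likelihood ratio. This estimator is unbiased. The likelihood ratio telescopes and is at most $\exp\{U((X_n,Y_n),0)-U(o,n)+Cn\delta\}$, so

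$$Z^n\le\exp\{-n\gamma_N+CnN^{-\kappa'}\}.\tag{B.10}$$

Taking expectations gives $\gamma_n\ge\gamma_N-CN^{-\kappa'}$ whenever $n\ge N/2$. Exchanging the roles of $n$ and $N$ shows that $|\gamma_n-\gamma_N|\le CN^{-\kappa'}$ for $N\le n\le2N$. Summation over dyadic scales proves that $\gamma$ exists and that $|\gamma_N-\gamma|\le CN^{-\kappa'}$. The bound on $Z^n$ follows from (B.10).

The simulation evaluates $U$ only where $|x|+k\le(d+1)n$. By part 3 of Theorem 6.1, it needs $u$ only where

$$|x|+k\le(d+1)N+2\rho/\delta^2\le CN^2 .$$

These values do not depend on $n$. They are obtained from the recursion $f_{k+1}=Pf_k$ with polynomially many operations, and are stored as cumulative sums as in Section 6.3. ■
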